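\documentclass[reqno]{amsart}
\usepackage[a4paper,hmargin=2.3cm,vmargin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\newcommand{\R}{\mathbb R}
\newcommand{\Rh}{\widehat{\mathbb R}}
\newcommand{\C}{\mathbb C}
\newcommand{\F}{\mathbb F}
\newcommand{\PP}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\T}{\mathcal T}
\newcommand{\D}{\mathcal D}
\newcommand{\e}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\bx}{\mathbf x}
\newcommand{\mm}{\mathbf m}
\newcommand{\vv}{\mathbf v}
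\newcommand{\sss}{\mathbf s}

\title[Large deviations in spectral gaps]{Large deviations in the spectral gaps of free additive convolutions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $H=A+OBO^*$ with $O$ Haar orthogonal or unitary. Here $A,B$ are deterministic self-adjoint matrices whose spectra converge to compact sets, and whose empirical spectral measures converge to laws $\mu,\nu$ that are not point masses. We compute the exponential rate of the probability that $H$ has an eigenvalue near any given real point, including points in the interior gaps of $\mu\boxplus\nu$. The rate is an area cut off by a spurious solution of the equation for the free convolution. Apart from finitely many points, it also equals the difference between an entropic external field and the logarithmic potential of $\mu\boxplus\nu$. If $\mu(\{a\})+\nu(\{b\})<1$ for all $a,b$, then $\mu\boxplus\nu$ is the equilibrium measure of this field. If moreover $A,B$ have no outliers, we obtain a variational formula for the joint rate of finitely many eigenvalues. This rate need not be additive.

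{\bf MSC:} 60B20, 60F10, 46L54, 31A15.
\end{abstract}
\maketitle

\section{Introduction}

This paper determines how unlikely it is for a sum of two randomly rotated matrices to have an eigenvalue where free probability predicts none. The answer involves the logarithmic potential and the Stieltjes transform,
\[
U_\rho(z)=\int\log|t-z|\,\rho(dt),\qquad G_\rho(z)=\int\frac{\rho(dt)}{t-z}.
\]

Let $(\beta,\F)$ be $(1,\R)$ or $(2,\C)$. Let $A_N,B_N$ be deterministic self-adjoint $N\times N$ matrices over $\F$, let $O_N$ be Haar distributed on the orthogonal resp.\ unitary group, and put
\[
H_N=A_N+O_NB_NO_N^*.
\]
We assume throughout that
\begin{equation}\label{eq:ass}
\begin{array}{c}
\text{the empirical spectral measures of $A_N,B_N$ converge to $\mu,\nu$, neither a point mass,}\\
\text{and the spectra of $A_N,B_N$ converge in Hausdorff distance to compact sets $S,T$.}
\end{array}
\end{equation}
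We say that there are \emph{no outliers} if $S=\supp\mu$ and $T=\supp\nu$. The empirical spectral measure of $H_N$ converges to $\sigma:=\mu\boxplus\nu$.

For $\bx=(x_1,\dots,x_k)\in\R^k$, let $\A_\delta(\bx)$ be the event that $H_N$ has eigenvalues $\lambda_{j_1},\dots,\lambda_{j_k}$, with distinct indices, such that $|\lambda_{j_i}-x_i|<\delta$ for all $i$. We say that $\bx$ \emph{has rate} $r\in[0,\infty]$ if
\begin{equation}\label{eq:rate}
\lim_{\delta\downarrow0}\liminf_{N\to\infty}\frac1{\beta N}\log\PP(\A_\delta(\bx))
=\lim_{\delta\downarrow0}\limsup_{N\to\infty}\frac1{\beta N}\log\PP(\A_\delta(\bx))=-r.
\end{equation}

In the unitary case the typical spectrum of $H_N$ was described by Collins and Male \cite{CM}, and with outliers by Belinschi, Bercovici, Capitaine and F\'evrier \cite{BBCF}. Guionnet and Ma\"ida \cite{GM} found the large deviations of the largest eigenvalue. They tilt the Haar measure by a spherical integral of $H_N$. On the exponential scale this integral depends only on the empirical measure and the extreme eigenvalues, so it does not detect an eigenvalue between two components of $\supp\sigma$. To our knowledge the rate in such gaps was not known for general $\mu,\nu$.

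Our starting point is the work of Belius, Concetti and Genovese \cite{BCG}, which was motivated by the determinants in the Kac--Rice formula. For $x$ to the left of $\supp\sigma$, they express $U_\sigma(x)$ as the value of an explicit function $E_{\mu,\nu,x}(g)$ at its local minimum $g=G_\sigma(x)$. That function can have further critical points, which they call spurious and must exclude. We show that spurious solutions, suitably defined, give the rate at every point outside the typical spectrum.

\subsection{Result for the semicircle and Bernoulli laws}
Let $\mu$ be the centred semicircle law of variance $\tau$, let $\nu=\frac12(\delta_{-1}+\delta_1)$, and assume no outliers. For $\tau<1$ the support of $\sigma$ has a gap around $0$ \cite{Bi97}. Our general formula gives that
\begin{equation}\label{eq:special}
x=0\text{ has rate }\ \frac14\Big(\frac1\tau-1+\log\tau\Big)\qquad\text{for }\tfrac12\le\tau<1 .
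\end{equation}

\subsection{General formula for the rate}
The subordination functions \cite{Bi98,BB} are analytic self-maps $\omega_1,\omega_2$ of the upper half-plane, with $\omega_j(iy)/iy\to1$ as $y\to\infty$, such that
\begin{equation}\label{eq:sub}
G_\sigma(z)=G_\mu(\omega_1(z))=G_\nu(\omega_2(z)),\qquad \omega_1(z)+\omega_2(z)+\frac1{G_\sigma(z)}=z.
\end{equation}
They extend to $\R\setminus\supp\sigma$ with values in the circle $\Rh=\R\cup\{\infty\}$ (Lemma \ref{lem:sub}). Following \cite{BBCF}, define the closed set
\[
\Lambda=\supp\sigma\cup\{x\notin\supp\sigma:\ \omega_1(x)\in S\text{ or }\omega_2(x)\in T\}.
\]
Without outliers, $\Lambda=\supp\sigma$.

Let $x\in\R\setminus\Lambda$. Let $\Gamma_1$ be the component of $\Rh\setminus S$ containing $\omega_1(x)$, and $\Gamma_2$ the component of $\Rh\setminus T$ containing $\omega_2(x)$. These arcs depend only on the component of $x$ in $\R\setminus\Lambda$. With $G_\mu(\infty)=0$, the function $G_\mu$ increases strictly along $\Gamma_1$ and maps it onto an open interval. Let
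\[
w_1:\R\to\overline{\Gamma_1}
\]
be its inverse, extended continuously by a constant beyond each finite end of that interval. Define $w_2$ from $G_\nu$ and $\Gamma_2$ in the same way, and put
\begin{equation}\label{eq:Z}
Z(g)=w_1(g)+w_2(g)+\frac1g .
\end{equation}
If exactly one of the two arcs contains $\infty$, then $Z$ extends continuously to $g=0$, and its domain is $\D=\R$. Otherwise its domain is $\D=\R\setminus\{0\}$. By \eqref{eq:sub} the equation
\begin{equation}\label{eq:Zx}
Z(g)=x,\qquad g\in\D,
\end{equation}
has the solution $g_0=G_\sigma(x)$. We call any other solution \emph{spurious}. Define
\begin{equation}\label{eq:I}
I(x)=\frac12\min_{g\text{ spurious}}\int_{g_0}^g(Z(h)-x)\,dh\quad\text{for }x\notin\Lambda,\qquad I(x)=0\quad\text{for }x\in\Lambda,
\end{equation}
where $\min\emptyset=\infty$.

\begin{theorem}\label{th:main}
Assume \eqref{eq:ass}.
\begin{enumerate}[label=\alph*)]
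\item For $x\notin\Lambda$ there is at most one spurious solution on each side of $g_0$. Each lies in the same component of $\D$ as $g_0$, and $I(x)>0$.
\item Every $x\in\R$ has rate $I(x)$.
\item For closed $F\subset\R$ and open $F'\subset\R$,
\begin{align*}
\limsup_{N\to\infty}\frac1{N}\log\PP(\spec H_N\cap F\ne\emptyset)&\le-\beta\inf_FI,\\
\liminf_{N\to\infty}\frac1{N}\log\PP(\spec H_N\cap F'\ne\emptyset)&\ge-\beta\inf_{F'}I.
\end{align*}
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:main}
a) Let $x<\min\Lambda$, and let $g$ be a spurious solution with $w_j(g)\in\Gamma_j$ for $j=1,2$. Then $g$ is a spurious local maximum of the function $E_{\mu,\nu,x}$ of \cite{BCG}, and \eqref{eq:I} reads
\[
I(x)=\tfrac12\big(E_{\mu,\nu,x}(g)-E_{\mu,\nu,x}(g_0)\big).
\]
Beyond this range, $Z$ uses the constant extension of the inverses, whereas \cite{BCG} continues the $R$-transform analytically.

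b) Let $g_-<g_0<g_+$ be the spurious solutions, when they exist, and write $I=\min(I_-,I_+)$ accordingly. The $g_\pm$ depend continuously and monotonically on $x$ (Lemma \ref{lem:Z}), so $I_\pm'=\frac12(g_0-g_\pm)$ where $I_\pm$ is finite. Thus $I_-$ increases, $I_+$ decreases, and $I$ has a corner where they cross.
\end{remark}

\subsection{The free convolution as an equilibrium measure}
The rate has a second description, which involves neither subordination nor a choice of branch. For a probability measure $\pi$ and a finite measure $\rho$, put
\[
\K(\pi|\rho)=-\int\log\Phi\,d\pi\in(-\infty,\infty],
\]
where $\Phi$ is the density of the absolutely continuous part of $\rho$ with respect to $\pi$. If $\rho$ has mass one, this is the relative entropy of $\pi$ with respect to $\rho$. Define
\begin{equation}\label{eq:V}
V(x)=\frac12\inf\big\{\K(\mu|\rho_1)+\K(\nu|\rho_2)+\log\Var(\rho_1)\big\}.
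\end{equation}
The infimum runs over probability measures $\rho_1$ on $S$ and $\rho_2$ on $T$ whose means add up to $x$ and whose variances are equal and positive.

Call $x$ \emph{regular} if $\mu(\{a\})+\nu(\{x-a\})<1$ for all $a\in\R$. Only finitely many points are not regular, and they lie in $\supp\sigma$ (Lemma \ref{lem:Z}).

\begin{theorem}\label{th:eq}
Let $\mu,\nu,S,T$ be as in \eqref{eq:ass}.
\begin{enumerate}[label=\alph*)]
\item If $x$ is regular, then $U_\sigma(x)$ is finite and $V(x)=U_\sigma(x)+I(x)$. In particular $V(x)\ge U_\sigma(x)$, with equality iff $x\in\Lambda$.
\item If every point is regular, then $\mu\boxplus\nu$ is the unique minimizer of
\[
\mathcal F(\pi)=2\int V\,d\pi-\iint\log|s-t|\,\pi(ds)\pi(dt)
\]
among compactly supported probability measures on $\R$.
\end{enumerate}
\end{theorem}

So a single eigenvalue of $H_N$ deviates at the rate of a particle in a log-gas with external field $V$. The variational formulas for $U_\sigma$ in \cite{BCG} and in the work of Arizmendi and Johnston \cite{AJ} apply outside the convex hull of the support. Kargin \cite{Ka} gives one at every real point for matrix semicircular elements. The field $V$ differs from these in that it equals the potential at the regular points of $\Lambda$ and exceeds it off $\Lambda$. It therefore also locates the gaps.

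\subsection{Several eigenvalues}
A \emph{matrix measure} is a compactly supported finite Borel measure on $\R$ with values in the positive semidefinite $k\times k$ matrices over $\F$. It is \emph{normalized} if its total mass is $\Id$. Put $\K(\pi|\rho)=-\int\log\det\Phi\,d\pi$, with $\Phi$ as before. For normalized $\rho$ put
\[
\mm(\rho)=\int t\,\rho(dt),\qquad \vv(\rho)=\int t^2\rho(dt)-\mm(\rho)^2 .
\]
For $\bx\in\R^k$ and $X=\diag(\bx)$ define
\begin{equation}\label{eq:Vk}
V(\bx)=\frac12\inf\big\{\K(\mu|\rho_1)+\K(\nu|\rho_2)+\log\det\vv(\rho_1)\big\}.
\end{equation}
The infimum runs over \emph{admissible} pairs: normalized matrix measures $\rho_1$ on $S$ and $\rho_2$ on $T$ with $\mm(\rho_1)+\mm(\rho_2)=X$ and $\vv(\rho_1)=\vv(\rho_2)>0$. For $k=1$ this is \eqref{eq:V}.

\begin{theorem}\label{th:joint}
Assume \eqref{eq:ass}, that every point is regular, and that there are no outliers. Then every $\bx\in\R^k$ has rate $V(\bx)-\sum_{i=1}^kU_\sigma(x_i)$.
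\end{theorem}

Diagonal matrix measures show that this rate is at most $\sum_iI(x_i)$. The inequality can be strict (Section \ref{sec:ex}), so the analogy with a log-gas stops at one eigenvalue. Note that $\A_\delta(\bx)$ does not prescribe the indices of the eigenvalues, and does not forbid other atypical eigenvalues.

\subsection{Overview of the proofs}
Let $k=1$ and let $W$ be a uniform unit vector independent of $H_N$. We compute the probability that $\|(H_N-x)W\|<\e$ in two ways.

Given $H_N$, it vanishes unless there is an eigenvalue near $x$, and then it is roughly $\e^{\beta N}e^{-\beta NU_\sigma(x)}$. The potential plays the role of the determinant in the Kac--Rice formula.

Alternatively, condition on the spectral measures $\rho_1,\rho_2$ of the two summands in the state $W$. Their means must add up to $x$, and the components of $A_NW$ and $O_NB_NO_N^*W$ orthogonal to $W$ must cancel. This gives roughly $\e^{\beta N}e^{-\beta NV(x)}$. Hence the rate is $V-U_\sigma$.

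It remains to solve the non-convex problem \eqref{eq:V}. Its Lagrange multipliers are two quadratic polynomials, whose zeros produce two solutions of the equation for the free convolution. A priori these could lie on any branches of $G_\mu^{-1}$ and $G_\nu^{-1}$, real or complex. Bessel's inequality forces them onto the arcs $\overline{\Gamma_1},\overline{\Gamma_2}$, and \eqref{eq:I} follows.

Computing the large deviations of a spectral measure in two ways is the method of Gamboa, Nagel and Rouault for sum rules \cite{GNR1,GNR2}, and Lemma \ref{lem:frame} is a version of their estimates. Guionnet, Husson and Reker \cite{GHR} use a closely related device, a spherical integral of a squared linearization, for the largest eigenvalue of a polynomial in Gaussian matrices. Austin \cite{Au} derives large deviations for tuples of Haar unitaries from expected volumes of sets of vectors. The centred resolvents in Section \ref{sec:pre} go back to Haagerup \cite{Ha}.

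\subsection{Examples}\label{sec:ex}
\subsubsection{Semicircle and Bernoulli laws}
\begin{proof}[Proof of \eqref{eq:special}]
Here $g_0=0$, $\omega_1(0)=\infty$ and $\omega_2(0)=0$. For $|g|\le\tau^{-1/2}$ we have $Z(g)=w_2(g)-\tau g$, where $w_2$ inverts $w\mapsto w/(1-w^2)$ on $(-1,1)$. So $g_\pm=\pm\sqrt{1-\tau}/\tau$, with $w_2(g_\pm)=\pm\sqrt{1-\tau}$. These lie in the stated range of $g$ because $\tau\ge\frac12$. Integration by parts gives $\int_0^{g_\pm}Z=\frac{1-\tau}{2\tau}+\frac12\log\tau$.
\end{proof}

\subsubsection{Two projections}
Let $\mu=\nu=(1-\theta)\delta_0+\theta\delta_1$ with $0<\theta<\frac12$, without outliers. Put $c=2\sqrt{\theta(1-\theta)}$, so that $\supp\sigma=\{0\}\cup[1-c,1+c]$. In the gap $(0,1-c)$ both arcs equal $(0,1)$, and \eqref{eq:Zx} becomes
\[
w^2-(x+1-2\theta)w+(1-\theta)x=0,\qquad g=(x-2w)^{-1}.
\]
Remark \ref{rem:main} b) gives $I'(x)=-\sqrt{(1-x)^2-c^2}\big/\big(x(2-x)\big)$. This agrees with the rate in the Jacobi ensemble.

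\subsubsection{A joint rate that is not additive}
Take $\theta=\frac1{10}$ above, and spread the atoms uniformly over $[0,\eta]$ and $[1,1+\eta]$ with $\eta=\frac1{100}$. Theorem \ref{th:joint} applies, and $\supp\sigma$ lies within $2\eta$ of $\{0\}\cup[0.4,1.6]$. Also $I(1.8)<\infty$, since $Z<1.8$ just below $g_0<0$, while $Z(g)\to2+2\eta$ as $g\to-\infty$.

The matrix $H_N$ is within $2\eta+o(1)$ of a sum of two projections. Apart from $0$ and $2$, the spectrum of such a sum is symmetric about $1$. So an eigenvalue near $1.8$ forces one in $[0.15,0.25]$. By a covering argument, some $y$ in this interval is such that $(1.8,y)$ has rate $I(1.8)$. This is less than $I(1.8)+I(y)$.

\subsection{Organization of the paper}
Section \ref{sec:pre} studies the equation \eqref{eq:Zx}, and Section \ref{sec:ent} the functional $\K$. In Section \ref{sec:tube} the rate is identified with $V-U_\sigma$, which proves Theorem \ref{th:joint}. Section \ref{sec:solve} solves \eqref{eq:V} and proves Theorems \ref{th:main} and \ref{th:eq}.

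\section{Preliminaries on the equation for the free convolution}\label{sec:pre}

Write $\bar\mu,\bar\nu$ for the means. Near $w=\infty$ the quantity $w+1/G_\mu(w)$ is an analytic function of $g=G_\mu(w)$, and
\begin{equation}\label{eq:R}
w+1/g=\bar\mu-\Var(\mu)\,g+O(g^2).
\end{equation}
This gives the continuous extension of $Z$ mentioned after \eqref{eq:Z}. The next lemma is known \cite{BBCF}, and we recall its short proof.

\begin{lemma}\label{lem:sub}
Let $x\in\R\setminus\supp\sigma$. Then $\omega_1,\omega_2$ extend meromorphically to a neighbourhood of $x$, with $\omega_1(x)\in\Rh\setminus\supp\mu$ and $\omega_2(x)\in\Rh\setminus\supp\nu$. Both values are finite if $G_\sigma(x)\ne0$, and exactly one is finite otherwise.
\end{lemma}

\begin{proof}
If $G_\sigma(x)\neq0$, then by \eqref{eq:sub} the positive functions $\operatorname{Im}\omega_j$ tend to zero on the real axis near $x$. By reflection $\omega_j$ is analytic at $x$, with positive derivative. Thus $G_\mu=G_\sigma\circ\omega_1^{-1}$ extends analytically near $\omega_1(x)$ and is real on the axis. So $\omega_1(x)\notin\supp\mu$, and likewise for $\omega_2$.

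A zero of $G_\sigma$ is isolated, and there each $\omega_j$, being a Pick function, has at most a simple pole. By \eqref{eq:sub} one of them has a pole. By \eqref{eq:R} the other is then analytic, and the preceding argument applies to it.
\end{proof}

For the rest of this section fix $x\notin\Lambda$. Let $\nu_x$ be the image of $\nu$ under $t\mapsto x-t$. To a solution $g$ of \eqref{eq:Zx} attach the affine functions
\[
L_1^g(t)=t-w_1(g),\qquad L_2^g(t)=t-x+w_2(g),
\]
with the convention $L_j^g=1$ if $w_j(g)=\infty$. They are linearly independent.

Call $g\in\D$ \emph{interior} if $w_1(g)\in\Gamma_1$ and $w_2(g)\in\Gamma_2$. The function $Z$ is analytic near interior points. For an interior solution, $L_1^g$ has no zero on $S$ and $L_2^g$ has none on $x-T$, and we put
\[
y_g=L_2^g/L_1^g,\qquad \kappa_1(g)=\int y_g^2\,d\mu,\qquad\kappa_2(g)=\int y_g^{-2}\,d\nu_x .
\]

\begin{lemma}\label{lem:Z}\
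\begin{enumerate}[label=\alph*)]
\item For an interior solution $g$ we have $\int y_g\,d\mu=\int y_g^{-1}d\nu_x=0$, and $Z'(g)$ has the sign of $1-\kappa_1(g)\kappa_2(g)$.
\item The solution $g_0$ is interior, $Z'(g_0)>0$, and $\kappa_1(g_0)\kappa_2(g_0)<1$.
\item $Z$ is strictly decreasing near each spurious solution.
\item All solutions lie in one component of $\D$. There is at most one spurious solution $g$ on each side of $g_0$, and it satisfies $\int_{g_0}^g(Z-x)>0$.
\item Every point outside $\supp\sigma$ is regular.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf a)} For $g\ne0$, equation \eqref{eq:Zx} gives
\[
y_g(t)=1-\frac1{g(t-w_1)},\qquad y_g(x-t)^{-1}=1-\frac1{g(t-w_2)}.
\]
So both means vanish, $G_\mu'(w_1)=g^2(1+\kappa_1)$ and $G_\nu'(w_2)=g^2(1+\kappa_2)$. Hence
\[
g^2Z'(g)=\frac1{1+\kappa_1}+\frac1{1+\kappa_2}-1=\frac{1-\kappa_1\kappa_2}{(1+\kappa_1)(1+\kappa_2)}.
\]
Let $g=0$ and, by symmetry, $w_1=\infty$. Then $y_g(t)=t-\bar\mu$ and $y_g(x-t)^{-1}=(w_2-t)^{-1}$. Again both means vanish, and $Z'(0)=\kappa_2^{-1}-\kappa_1$ by \eqref{eq:R}.

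{\bf b)} By \eqref{eq:sub} and Lemma \ref{lem:sub}, $g_0\in\D$ and $w_j(g_0)=\omega_j(x)$. Moreover $Z\circ G_\sigma$ is the identity near $x$. So $Z'(g_0)=1/G_\sigma'(x)>0$, and a) applies.

{\bf c)} First let $g$ be an interior spurious solution. The M\"obius functions $y_g$ and $y_{g_0}$ have different poles, so $y_gy_{g_0}=c+c'y_g+c''y_{g_0}$ for some constants. Integrate this identity against $\mu$. Then divide it by $y_gy_{g_0}$ and integrate against $\nu_x$. By a),
\[
\int y_gy_{g_0}\,d\mu\int(y_gy_{g_0})^{-1}d\nu_x=1.
\]
The Cauchy--Schwarz inequality and b) give $\kappa_1(g)\kappa_2(g)>1$, so $Z'(g)<0$.

At all but finitely many non-interior points $h$, one of the $w_j$, say $w_1$, is locally constant, and $Z'(h)$ equals $-h^{-2}$ or $G_\nu'(w_2)^{-1}-G_\nu(w_2)^{-2}$. Both are negative, since $\nu$ is not a point mass.

Now let $g$ be any spurious solution. Each $h$ near $g$ is a spurious solution for the point $Z(h)$, which is near $x$. So $Z'(h)<0$ with finitely many exceptions, and c) follows by continuity.

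{\bf d)} We check that $Z$ takes different values on the two half-lines when $0\notin\D$.

Suppose both arcs are bounded, with $\Gamma_1=(l,r)$. For $g>0$, either $w_1=r$ or $g\le G_\mu(w_1)\le(r-w_1)^{-1}$. In both cases $w_1+1/g\ge r$. Similarly $w_1+1/g\le l$ for $g<0$. As $w_2$ is non-decreasing, $Z(g')<Z(g)$ whenever $g'<0<g$.

Suppose both arcs contain $\infty$. For $g>0$, Jensen's inequality gives $g\ge G_\mu(w_1)\ge(\bar\mu-w_1)^{-1}$, and $w_2<\bar\nu$. So $Z(g)<\bar\mu+\bar\nu$. The reverse inequality holds for $g<0$.

Thus all solutions lie in one interval on which $Z$ is continuous. By b) and c), $Z$ crosses the level $x$ upwards at $g_0$ and downwards at every other solution. Hence there is at most one other solution $g$ on each side, and $Z(h)-x$ has the sign of $h-g_0$ for $h$ between $g_0$ and $g$.

{\bf e)} Take $S=\supp\mu$ and $T=\supp\nu$, so that b) holds for all $x\notin\supp\sigma$. Suppose $m=\mu(\{a\})$ and $m'=\nu_x(\{a\})$ satisfy $m+m'\ge1$. Then $m,m'\in(0,1)$. A centred variable that takes the value $c$ with probability $m$ has variance at least $c^2m/(1-m)$. So $\kappa_1(g_0)\kappa_2(g_0)\ge\frac{mm'}{(1-m)(1-m')}\ge1$, contradicting b).
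\end{proof}

For affine functions $L,L'$, let $[L,L']$ be the determinant of their coefficients in the basis $1,t$. For a solution $g$ put
\begin{equation}\label{eq:E}
E(g)=\int\log|L_1^g|\,d\mu+\int\log|L_2^g|\,d\nu_x-\log\big|[L_1^g,L_2^g]\big|.
\end{equation}
This is unchanged if either affine function is multiplied by a non-zero constant.

\begin{lemma}\label{lem:E}
Every solution $g$ satisfies $E(g)=U_\sigma(x)+\int_{g_0}^g(Z(h)-x)\,dh$.
\end{lemma}

\begin{proof}
Put $e(h)=U_\mu(w_1(h))+U_\nu(w_2(h))+\log|h|$. If $w_1$ attains an endpoint $w$ of $\Gamma_1$, then $\int|t-w|^{-1}\mu(dt)<\infty$, and similarly for $w_2$. Together with \eqref{eq:R}, this shows that $e$ extends continuously to $\D$. It agrees with $E$ at the solutions. Off a finite set we have $e'(h)=-hZ'(h)$, so $e(h)+h(Z(h)-x)$ is a primitive of $Z-x$.

It remains to show that $e(g_0)=U_\sigma(x)$. This is the limit as $z\to x$ of the known identity (cf.\ \cite{AJ,BCG})
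\[
U_\sigma(z)=U_\mu(\omega_1(z))+U_\nu(\omega_2(z))+\log|G_\sigma(z)|,\qquad\operatorname{Im}z>0.
\]
Indeed, by \eqref{eq:sub} both sides are real parts of primitives of $-G_\sigma$, and their difference vanishes as $z\to i\infty$.
\end{proof}

\section{Preliminaries on the entropy of spectral measures}\label{sec:ent}

All measures in this section live on a fixed compact interval and carry the weak topology. The normalized matrix measures form a compact space.

\begin{lemma}\label{lem:dual}
For a probability measure $\pi$ and a matrix measure $\rho$,
\begin{equation}\label{eq:dual}
\K(\pi|\rho)=\sup_Q\Big\{\int\log\det Q\,d\pi-\int\tr(Q\,d\rho)+k\Big\},
\end{equation}
where $Q$ runs over continuous functions with positive definite values. In particular $\K(\pi|\cdot)$ is convex and lower semicontinuous, and it is non-negative on normalized measures.
\end{lemma}

\begin{proof}
The inequality $\ge$ follows from $\log\det(Q\Phi)\le\tr(Q\Phi)-k$. By Lusin's theorem, the supremum does not change if we allow measurable $Q$ with eigenvalues in $[1/n,n]$ for some $n$. Take $Q=\Id/n$ on a $\pi$-null set carrying the singular part of $\rho$. Elsewhere take $\Phi^{-1}$, with its eigenvalues truncated to $[1/n,n]$. Monotone convergence as $n\to\infty$ gives the inequality $\le$.
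\end{proof}

A \emph{frame} is a matrix $W\in\F^{N\times k}$ with $W^*W=\Id$. The spectral measure of a self-adjoint matrix $D$ in the frame $W$ is the normalized matrix measure $\Omega\mapsto W^*\mathbf 1_\Omega(D)W$.

\begin{lemma}\label{lem:frame}
Let $D_N$ be deterministic, uniformly bounded self-adjoint matrices whose empirical spectral measures converge to $\pi$, possibly along a subsequence of $N$. Let $\rho^N$ be the spectral measure of $D_N$ in a uniformly random frame.
\begin{enumerate}[label=\alph*)]
\item For closed $F$, $\ \limsup\frac1N\log\PP(\rho^N\in F)\le-\frac\beta2\inf_F\K(\pi|\cdot)$.
\item Let $\rho=\rho'+\sum_{i=1}^r\xi_i\xi_i^*\delta_{z_i}$ be normalized, where $\xi_i\in\F^k$ and $\rho'$ is a matrix measure on $\supp\pi$. Suppose that $D_N$ has $r$ eigenvalues, with distinct indices, converging to $z_1,\dots,z_r$. Then for every neighbourhood $F'$ of $\rho$,
\[
\liminf\frac1N\log\PP(\rho^N\in F')\ge-\frac\beta2\K(\pi|\rho').
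\]
\end{enumerate}
\end{lemma}

\begin{proof}
We may take $D_N=\diag(\lambda_j)$. Let $Y$ have rows $y_j^*$, where the $y_j\in\F^k$ are independent with density proportional to $e^{-\beta N|y|^2/2}$. Write $Y=W(Y^*Y)^{1/2}$. The frame $W$ is uniform and independent of $Y^*Y$, which tends to $\Id$ in probability. Moreover
\[
\tilde\rho^N:=\sum_jy_jy_j^*\delta_{\lambda_j}=(Y^*Y)^{1/2}\rho^N(Y^*Y)^{1/2},
\]
and this measure has total mass $Y^*Y$. So small neighbourhoods of a normalized measure have the same limiting exponential rates for $\tilde\rho^N$ as for $\rho^N$.

{\bf a)} For $Q$ as in \eqref{eq:dual},
\[
\mathbb E\exp\Big(\frac{\beta N}2\int\tr\big((\Id-Q)\,d\tilde\rho^N\big)\Big)=\prod_j\det Q(\lambda_j)^{-\beta/2}.
\]
Markov's inequality and \eqref{eq:dual} give the bound locally, and compactness gives a).

{\bf b)} Assume $\K(\pi|\rho')<\infty$. Cut the interval into finitely many short cells $\Omega$ whose endpoints are not atoms of $\pi$ or $\rho'$. If $\pi(\Omega)>0$, put $\Phi=\rho'(\Omega)/\pi(\Omega)$ on $\Omega$; this matrix is positive definite. Otherwise $\rho'(\Omega)=0$, and we put $\Phi=\Id$. Then $\Phi\pi$ is close to $\rho'$, and $-\int\log\det\Phi\,d\pi\le\K(\pi|\rho')$ by Jensen's inequality.

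Except at the $r$ distinguished indices, change the covariance of $y_j$ to $\Phi(\lambda_j)/N$. Under the new law these indices contribute $\Phi\pi+o(1)$ to $\tilde\rho^N$, and the log-likelihood ratio divided by $N$ converges in probability to
\[
\frac\beta2\int(\tr\Phi-k-\log\det\Phi)\,d\pi .
\]
Requiring the distinguished vectors to be close to the $\xi_i$ has exponential cost at most $\frac\beta2\sum_i|\xi_i|^2$. Since $\int\tr\Phi\,d\pi+\sum_i|\xi_i|^2=k$, the claim follows.
\end{proof}

The term $\log\det\vv$ in \eqref{eq:Vk} is not bounded below. The next lemma shows that regularity keeps it under control.

\begin{lemma}\label{lem:compact}
Suppose that $k=1$ and $x_1$ is regular, or that every point is regular. Let $\rho_1^n,\rho_2^n$ be normalized matrix measures on $S,T$, with $\K(\mu|\rho_1^n)$ and $\K(\nu|\rho_2^n)$ finite. If $\mm(\rho_1^n)+\mm(\rho_2^n)\to\diag(\bx)$ and $\vv(\rho_1^n)-\vv(\rho_2^n)\to0$, then
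\begin{equation}\label{eq:compact}
\liminf_{n\to\infty}\Big\{\K(\mu|\rho_1^n)+\K(\nu|\rho_2^n)+\max_{j=1,2}\log\det\vv(\rho_j^n)\Big\}\ge2V(\bx).
\end{equation}
Moreover $V$ is lower semicontinuous at $\bx$, $V(\bx)>-\infty$, and the infimum \eqref{eq:Vk} is attained if it is finite.
\end{lemma}

\begin{proof}
Let $\rho$ be normalized with $\K(\mu|\rho)<\infty$, and write $\mm=\mm(\rho)$, $\vv=\vv(\rho)$. We have $\vv=\int(t-\mm)\rho(dt)(t-\mm)$. This is positive definite, because the density of $\rho$ is positive definite $\mu$-a.e.\ and $\mu$ is not a point mass. The choice $Q(t)=\Id+(t-\mm)\vv^{-1}(t-\mm)$ in \eqref{eq:dual} gives
\[
\K(\mu|\rho)\ge\int\log\det\big(\vv+(t-\mm)^2\big)\mu(dt)-\log\det\vv-k .
\]

Fix $\delta\in(0,1)$, and let $\Omega_i$ be the components of the open $\delta$-neighbourhood of $\spec\mm$. Each has length at most $2k\delta$. Let $P_i=\mathbf 1_{\Omega_i}(\mm)$, and let $\vv^{(i)}$ be the compression of $\vv$ to the range of $P_i$. For $t\in\Omega_i$ we have $(t-\mm)^2\ge\delta^2(\Id-P_i)$, so the Schur complement formula gives
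\[
\det\big(\vv+(t-\mm)^2\big)\ge\delta^{2k}\det\vv^{(i)}.
\]
For all other $t$ the determinant is at least $\delta^{2k}$. The $\det\vv^{(i)}$ are bounded above, and $\prod_i\det\vv^{(i)}\ge\det\vv$ by Fischer's inequality. Hence
\begin{equation}\label{eq:coer}
\K(\mu|\rho)\ge-(1-\theta)\log\det\vv-C_\delta\qquad\text{whenever }\max_i\mu(\Omega_i)\le\theta\le1,
\end{equation}
with $C_\delta$ independent of $\rho$. The same holds for $\nu$.

Pass to a subsequence that realizes the limit inferior and along which $\rho_j^n\to\rho_j$. For small $\delta$ and all large $n$, \eqref{eq:coer} applies to $\rho_1^n,\rho_2^n$ with fixed $\theta_1,\theta_2$ such that $\theta_1+\theta_2<1$. For $k=1$ this holds because the means converge to some $a$ and $x_1-a$. If every point is regular, it holds because the largest atoms of $\mu$ and $\nu$ have total mass less than one.

Let $d_n$ be the maximum in \eqref{eq:compact}. The expression in braces is then at least $-(1-\theta_1-\theta_2)d_n-2C_\delta$. Unless it tends to $+\infty$, the $d_n$ are bounded below. In that case $(\rho_1,\rho_2)$ is admissible, and \eqref{eq:compact} follows from the lower semicontinuity of $\K$. The other claims follow by applying this argument to nearly minimizing pairs.
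\end{proof}

\section{Variational formula for the rate (Proof of Theorem \ref{th:joint})}\label{sec:tube}

Theorem \ref{th:joint} is the second case of the following result.

\begin{proposition}\label{prop:rate}
Suppose either that $k=1$ and $x_1$ is regular, or that every point is regular and there are no outliers. Then the $U_\sigma(x_i)$ are finite, and $\bx$ has rate $V(\bx)-\sum_iU_\sigma(x_i)$.
\end{proposition}

We work under these hypotheses throughout the section, and drop the index $N$ from matrices. Let $W$ be a uniform frame independent of $O$, and put $X=\diag(\bx)$. Let $\T_\e$ be the event that every column of $HW-WX$ has norm less than $\e$. Write
\[
\overline t(\e)=\limsup_{N\to\infty}\frac1{\beta N}\log\PP(\T_\e)-k\log\e,
\]
and define $\underline t(\e)$ in the same way with a limit inferior.

\begin{lemma}\label{lem:first}
As $\e\downarrow0$, both $\overline t(\e)$ and $\underline t(\e)$ converge to $-V(\bx)$.
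\end{lemma}

\begin{proof}
The frames $W$ and $W'=O^*W$ are independent and uniform. Let $\rho_1$ be the spectral measure of $A$ in $W$, and $\rho_2$ that of $B$ in $W'$.

By Lemma \ref{lem:frame}, $\rho_1$ satisfies a large deviation principle at speed $N$. Its rate function is $\frac\beta2\K(\mu|\cdot)$ on measures carried by $S$, and $+\infty$ elsewhere. For the upper bound, note that a measure not carried by $S$ has a neighbourhood that is never visited for large $N$. For the lower bound with outliers, where $k=1$, approximate the part of the measure on $S\setminus\supp\mu$ by finitely many atoms in $S$. The analogous statement holds for $\rho_2$.

Write $\mm_j=\mm(\rho_j)$, $\vv_j=\vv(\rho_j)$ and $\sss_j=\vv_j^{1/2}$. Polar decomposition gives
\[
AW=W\mm_1+Y_1\sss_1,\qquad BW'=W'\mm_2+Y_2\sss_2,
\]
with frames $Y_1\perp W$ and $Y_2\perp W'$ that we choose as functions of $W$ and $W'$. Given $(W,W')$, the matrix $O$ restricts to a uniformly distributed isometry between their orthogonal complements. Hence $C=Y_1^*OY_2$ is independent of $(W,W')$, and it is distributed as a $k\times k$ corner of a Haar matrix of size $N-k$. Its density on $\{\|C\|<1\}$ is proportional to $\det(\Id-C^*C)^{\beta(N-3k+1)/2-1}$ \cite[Section 3.8]{Fo}. So $(\rho_1,\rho_2,C)$ satisfies a large deviation principle with rate function
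\begin{equation}\label{eq:triple}
\frac\beta2\Big(\K(\mu|\rho_1)+\K(\nu|\rho_2)-\log\det(\Id-C^*C)\Big)
\end{equation}
for measures on $S$ and $T$.

The residual is $\mathcal R=HW-WX=W(\mm_1+\mm_2-X)+Y_1\sss_1+OY_2\sss_2$. Therefore
\begin{equation}\label{eq:res}
\mathcal R^*\mathcal R=(\mm_1+\mm_2-X)^2+(\sss_1+C\sss_2)^*(\sss_1+C\sss_2)+\sss_2(\Id-C^*C)\sss_2 .
\end{equation}
This is a continuous function of the triple, and $\T_\e$ says that its diagonal entries are less than $\e^2$.

For the upper bound, suppose that the diagonal entries are at most $\e^2$. The three terms in \eqref{eq:res} are positive semidefinite, so each is $O(\e^2)$. Hence $\mm_1+\mm_2=X+O(\e)$ and
\[
\vv_1=\sss_2C^*C\sss_2+O(\e)=\vv_2+O(\e).
\]
Hadamard's inequality for the last term gives $\det\vv_2\det(\Id-C^*C)\le\e^{2k}$. By symmetry the same holds with $\vv_1$. So \eqref{eq:triple}, when finite, is at least
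\[
\frac\beta2\Big(\K(\mu|\rho_1)+\K(\nu|\rho_2)+\max_j\log\det\vv_j\Big)-\beta k\log\e .
\]
Lemma \ref{lem:compact} now gives $\limsup_{\e\downarrow0}\overline t(\e)\le-V(\bx)$.

For the lower bound, fix an admissible pair with common variance $\vv$. Put $\e'=\e(1-\e)$ and $C=-(\Id-\e'^2\vv^{-1})^{1/2}$. Then \eqref{eq:res} equals $\e'^2\Id+O(\e^4)$, so for small $\e$ the triple lies in the open set defining $\T_\e$. Also $-\log\det(\Id-C^*C)=\log\det\vv-2k\log\e'$. Optimizing over the pair gives $\liminf_{\e\downarrow0}\underline t(\e)\ge-V(\bx)$.
\end{proof}

We next condition on $H$. Let $d(H)$ be the Wasserstein-$1$ distance from the empirical spectral measure of $H$ to $\sigma$. It tends to zero in probability by asymptotic freeness (\cite[Theorem 5.4.10]{AGZ}, \cite{CS}). It is a Lipschitz function of $O$ in Hilbert--Schmidt norm, with constant of order $N^{-1/2}$. The law of $H$ is unchanged if $O$ is drawn from $SO(N)$ resp.\ $SU(N)$. So concentration of measure \cite[Theorem 4.4.27]{AGZ} gives $\PP(d(H)>\mathbb Ed(H)+t)\le2e^{-cN^2t^2}$. Hence there are $\eta_N\to0$ such that, for large $N$,
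\begin{equation}\label{eq:conc}
\PP(d(H)>\eta_N)\le e^{-N^{3/2}}.
\end{equation}
Call $H$ \emph{typical} if $d(H)\le\eta_N$.

\begin{lemma}\label{lem:second}
Let $\eta>0$, and let $\e>0$ be small.
\begin{enumerate}[label=\alph*)]
\item $\T_\e\subset\A_{\sqrt k\,\e}(\bx)$.
\item There is $\delta>0$ such that, for large $N$ and all typical $H$ in $\A_\delta(\bx)$,
\[
\frac1{\beta N}\log\PP(\T_\e\,|\,H)\ge k\log\e-\sum_iU_\sigma(x_i+\mathrm i\e)-\eta .
\]
\item If the $U_\sigma(x_i)$ are finite, then for large $N$ and all typical $H$,
\[
\frac1{\beta N}\log\PP(\T_\e\,|\,H)\le k\log\e-\sum_iU_\sigma(x_i)+\eta .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf a)} Suppose a value $x$ occurs $m$ times in $\bx$. On the span of the corresponding columns of $W$ we have $\|(H-x)v\|<\sqrt m\,\e\|v\|$ for $v\neq0$. So $H$ has $m$ eigenvalues at distance less than $\sqrt m\,\e$ from $x$. For small $\e$ the windows around different values are disjoint.

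{\bf b)} In terms of the spectral measure $\rho$ of $H$ in $W$, the event $\T_\e$ reads
\begin{equation}\label{eq:tube}
\int(t-x_i)^2\rho_{ii}(dt)<\e^2\qquad\text{for all }i.
\end{equation}
Let $\rho'$ be diagonal with $\rho'_{ii}(dt)=\e^2((t-x_i)^2+\e^2)^{-1}\sigma(dt)$. Normalize it by adding an atom at $x_i$ to the $i$-th diagonal entry. The resulting measure satisfies \eqref{eq:tube}, and
\[
\K(\sigma|\rho')=2\sum_iU_\sigma(x_i+\mathrm i\e)-2k\log\e .
\]
If b) failed, there would be a sequence of typical counterexamples with $N\to\infty$ and $\delta\to0$. This contradicts Lemma \ref{lem:frame} b).

{\bf c)} Use $Q=\e^{-2}\diag\big((t-x_i)^2+\gamma\big)$ in \eqref{eq:dual}, and let $\gamma\downarrow0$. This gives $\K(\sigma|\rho)\ge2\sum_iU_\sigma(x_i)-2k\log\e$ on the closure of the set \eqref{eq:tube}. Now apply Lemma \ref{lem:frame} a) to an arbitrary sequence of typical matrices.
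\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:rate}]
Let $\underline p\le\overline p$ be the two double limits in \eqref{eq:rate}. By \eqref{eq:conc} and Lemma \ref{lem:second} b),
\[
\overline p\le\overline t(\e)+\sum_iU_\sigma(x_i+\mathrm i\e).
\]
Lemma \ref{lem:first} and monotone convergence give $\overline p\le\sum_iU_\sigma(x_i)-V(\bx)$.

For a single regular point $x\in\supp\sigma$ we have $\overline p=0$, so $U_\sigma(x)\ge V(x)>-\infty$. Thus $U_\sigma$ is finite at all regular points.

By \eqref{eq:conc} and Lemma \ref{lem:second} a), c),
\[
\underline t(\e)\le\liminf_{N\to\infty}\frac1{\beta N}\log\PP\big(\A_{\sqrt k\,\e}(\bx)\big)-\sum_iU_\sigma(x_i).
\]
Letting $\e\downarrow0$ gives $\underline p\ge\sum_iU_\sigma(x_i)-V(\bx)$.
\end{proof}

\section{Solution of the variational problem (Proof of Theorems \ref{th:main} and \ref{th:eq})}\label{sec:solve}

From now on $k=1$. It is convenient to reflect $\rho_2$ and to drop the normalization. Let $\mathcal C$ be the convex cone of pairs of finite measures $\rho_1$ on $S$ and $\rho_2$ on $x-T$ for which $\K(\mu|\rho_1)$ and $\K(\nu_x|\rho_2)$ are finite. Call such a pair \emph{matched} if the two measures have the same moments $m_0,m_1,m_2$ of orders $0,1,2$. For a matched pair put
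\[
\Psi(\rho_1,\rho_2)=\K(\mu|\rho_1)+\K(\nu_x|\rho_2)+\log(m_0m_2-m_1^2).
\]
Multiplying both measures by the same constant leaves $\Psi$ unchanged. So $2V(x)$ is the infimum of $\Psi$ over matched pairs.

\subsection{Upper bound}

\begin{lemma}\label{lem:upper}\
\begin{enumerate}[label=\alph*)]
\item If $x\notin\Lambda$ and $g$ is a spurious solution, then $2V(x)\le E(g)+E(g_0)$.
\item If $x\in\Lambda\setminus\supp\sigma$, then $V(x)\le U_\sigma(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
{\bf a)} We use \eqref{eq:V} directly. Assume first that $gg_0\ne0$. For $h\in\{g,g_0\}$ define a signed measure on $S$, of total mass $h$, by
\[
\chi_h(dt)=\frac{\mu(dt)}{t-w_1(h)}+\big(h-G_\mu(w_1(h))\big)\delta_{w_1(h)}(dt).
\]
The atom occurs only if $w_1(h)$ is an endpoint of $\Gamma_1$, and then it has the sign of $h-g_0$. For $t\in S$ the function $w\mapsto(t-w)^{-1}$ increases along $\Gamma_1$. Hence $\rho_1=(\chi_g-\chi_{g_0})/(g-g_0)$ is a probability measure on $S$. Define $\rho_2$ on $T$ from $\nu$ and $w_2$ in the same way.

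Put $\Delta_j=(w_j(g)-w_j(g_0))/(g-g_0)\neq0$. From $(t-w_1(h))\chi_h=\mu$ we obtain
\[
(t-w_1(g))(t-w_1(g_0))\rho_1=\Delta_1\mu,\qquad\int t\,d\rho_1=w_1(g)+g_0\Delta_1=w_1(g_0)+g\Delta_1 .
\]
Therefore
\[
\Var(\rho_1)=\Delta_1(1-gg_0\Delta_1),\qquad\K(\mu|\rho_1)=U_\mu(w_1(g))+U_\mu(w_1(g_0))-\log|\Delta_1|,
\]
and likewise for $\rho_2$.

The identity $Z(g)=Z(g_0)$ says that $\Delta_1+\Delta_2=1/(gg_0)$. So the means add up to $Z(g)=x$, and both variances equal $gg_0\Delta_1\Delta_2$. They are positive, as $\rho_1$ is not a point mass. The expression in braces in \eqref{eq:V} then equals $E(g)+E(g_0)$.

If $gg_0=0$, move $x$ slightly. By Lemma \ref{lem:Z} b), c), both solutions move continuously and become non-zero. The claim follows from Lemma \ref{lem:E} and the lower semicontinuity of $V$.

{\bf b)} By symmetry assume $\omega_1(x)\in S$. Apply Section \ref{sec:pre} with the supports of $\mu,\nu$ in place of $S,T$, and write $L_j=L_j^{g_0}$, $\kappa_j=\kappa_j(g_0)$. Put
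\[
\rho_1=L_1^{-2}\mu+c\,\delta_{\omega_1(x)},\qquad\rho_2=\kappa_2^{-1}L_2^{-2}\nu_x .
\]
The Gram matrices of $L_1,L_2$ with respect to these measures are $\diag\big(1,\kappa_1+cL_2(\omega_1(x))^2\big)$ and $\diag(1,\kappa_2^{-1})$. Since $\kappa_1\kappa_2<1$, they agree for some $c>0$. The pair is then matched, with $m_0m_2-m_1^2=\kappa_2^{-1}[L_1,L_2]^{-2}$. So $\Psi=2E(g_0)=2U_\sigma(x)$.
\end{proof}

\subsection{Lower bound}
Fix $x\notin\Lambda$ with $V(x)<\infty$. The point $x$ is regular, so by Lemma \ref{lem:compact} some matched pair of probability measures $(\rho_1,\rho_2)$ minimizes $\Psi$. Let $a$ and $s^2$ be their common mean and variance, and put $u=u(t)=(t-a)/s$.

\begin{lemma}\label{lem:mult}
There are real polynomials $Q_1,Q_2$ of degree at most two, with $Q_1\ge0$ on $S$ and $Q_2\ge0$ on $x-T$, such that
\begin{equation}\label{eq:mult}
Q_1+Q_2=1+u^2,\qquad Q_1\rho_1=\mu,\qquad Q_2\rho_2=\nu_x .
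\end{equation}
\end{lemma}

\begin{proof}
By concavity of $\log\det$, the moments of any matched pair $(\pi_1,\pi_2)$ satisfy
\[
\log(m_0m_2-m_1^2)\le\log s^2+\int(1+u^2)\,d\pi_1-2,
\]
with equality at $(\rho_1,\rho_2)$. So $(\rho_1,\rho_2)$ also minimizes the convex functional
\[
\K(\mu|\pi_1)+\K(\nu_x|\pi_2)+\int(1+u^2)\,d\pi_1
\]
on $\mathcal C$, subject to the vanishing of the linear map
\[
\ell(\pi_1,\pi_2)=\Big(\int t^i\,d(\pi_1-\pi_2)\Big)_{i=0,1,2}.
\]

We claim that the convex cone $\ell(\mathcal C)$ is all of $\R^3$. Otherwise some polynomial $P\ne0$ of degree at most two satisfies $\int P\,d\pi_1\ge\int P\,d\pi_2$ on $\mathcal C$. Adding large point masses shows that $P\ge0$ on $S$ and $P\le0$ on $x-T$. Since $\int P\,d\rho_1=\int P\,d\rho_2$, both $\rho_1$ and $\rho_2$ are carried by the zeros of $P$. So are $\mu\ll\rho_1$ and $\nu_x\ll\rho_2$. There are at most two zeros, so one of them has $(\mu+\nu_x)$-mass at least one. This contradicts the regularity of $x$.

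By the claim, the convex problem has Lagrange multipliers. That is, there are $Q_1,Q_2$ with sum $1+u^2$ such that $\rho_1$ minimizes $\K(\mu|\pi_1)+\int Q_1\,d\pi_1$ over all finite measures on $S$, and similarly for $\rho_2$. Adding a point mass does not increase $\K$, so $Q_1\ge0$ on $S$. Differentiating at $\tau=0$ along $\pi_1=(1+\tau f)\rho_1$, with $f$ bounded and measurable, gives $\int fQ_1\,d\rho_1=\int f\,d\mu$. The same applies to $Q_2$.
\end{proof}

We regard a polynomial of degree at most two as a quadratic form on $\Rh$. Its sign at $\infty$ is that of the coefficient of $t^2$, and a constant linear factor has its zero at $\infty$. The following lemma selects the branches.

\begin{lemma}\label{lem:arc}
The polynomial $Q_1$ has two distinct zeros in $\Rh$, and the open arc $\{Q_1<0\}$ between them is contained in $\Gamma_1$. The same holds for $t\mapsto Q_2(x-t)$ and $\Gamma_2$.
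\end{lemma}

\begin{proof}
Write $L_j=L_j^{g_0}$ and $\kappa_j=\kappa_j(g_0)$. Let $M$ be the Gram matrix of $L_1,L_2$, which is the same in $L^2(\rho_1)$ and in $L^2(\rho_2)$. Expand
\[
Q_1=\sum_{i,j}\alpha_{ij}L_iL_j,\qquad Q_2=\sum_{i,j}\alpha'_{ij}L_iL_j,
\]
with symmetric matrices $\alpha,\alpha'$. The functions $1,u$ are an orthonormal basis of the affine functions, so $1+u^2=\sum_{i,j}(M^{-1})_{ij}L_iL_j$. Hence $\alpha+\alpha'=M^{-1}$.

Consider $f=Q_1/L_1$, which is bounded on $S$. By \eqref{eq:mult} and Lemma \ref{lem:Z} a), in $L^2(\rho_1)$ we have
\[
\langle f,L_1\rangle=1,\qquad\langle f,L_2\rangle=0,\qquad\|f\|^2=\int\frac{Q_1}{L_1^2}\,d\mu=\alpha_{11}+\kappa_1\alpha_{22}.
\]
Bessel's inequality gives $\|f\|^2\ge(M^{-1})_{11}=\alpha_{11}+\alpha'_{11}$. The same argument applies to $Q_2/L_2$ in $L^2(\rho_2)$. We obtain
\[
\alpha'_{11}\le\kappa_1\alpha_{22},\qquad\alpha_{22}\le\kappa_2\alpha'_{11}.
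\]
Since $\kappa_1\kappa_2<1$, both $\alpha_{22}$ and $\alpha'_{11}$ are non-positive. In other words,
\begin{equation}\label{eq:sign}
Q_1\le0\text{ at }\omega_1(x),\qquad Q_2\le0\text{ at }x-\omega_2(x).
\end{equation}
Each $Q_j$ also takes positive values, so its zeros lie in $\Rh$.

Write $Q_1=c_2u^2+c_1u+c_0$. Then $c_0+c_2=\int Q_1\,d\rho_1=1$, so
\begin{equation}\label{eq:Q2}
Q_2=c_0u^2-c_1u+c_2 .
\end{equation}
Thus $Q_1$ and $Q_2$ have the same discriminant. If it vanished, \eqref{eq:sign} would make $Q_j$ a positive multiple of $L_j^2$ for both $j$. Then \eqref{eq:mult} would give $M_{22}/M_{11}=\kappa_1$ and $M_{11}/M_{22}=\kappa_2$, contradicting $\kappa_1\kappa_2<1$. So the zeros are distinct.

The arc $\{Q_1<0\}$ avoids $S$, and its closure contains $\omega_1(x)$ by \eqref{eq:sign}. It therefore lies in $\Gamma_1$. The argument for $Q_2$ is the same.
\end{proof}

\begin{lemma}\label{lem:lower}
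There are two distinct solutions $g,g'$ of \eqref{eq:Zx} with $2V(x)=E(g)+E(g')$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:arc} and \eqref{eq:Q2}, there are real $p,q,p',q'$ with
\[
Q_1=(pu-q)(p'u-q'),\qquad Q_2=(q'u+p')(qu+p),\qquad pp'+qq'=1,\qquad pq'\ne p'q .
\]
Put $g=-pq'/s$ and $g'=-p'q/s$. These are distinct. Let
\[
\zeta_1=a+sq/p,\qquad\zeta_2=x-a+sp'/q',
\]
so that $\zeta_1$ is the zero of $pu-q$, and $x-\zeta_2$ is the zero of $q'u+p'$. By Lemma \ref{lem:arc}, $\zeta_j\in\overline{\Gamma_j}$.

We claim that $\zeta_j=w_j(g)$. If $p=0$, then $\zeta_1=\infty\in\Gamma_1$ and $g=0$, so the claim holds for $j=1$. If $p\ne0$, integrate the polynomial $Q_1(t)/(t-\zeta_1)=\frac ps(p'u-q')$ against $\rho_1$. By \eqref{eq:mult} we have $\mu(\{\zeta_1\})=0$ and
\[
g=\int\frac{\mu(dt)}{t-\zeta_1}+Q_1'(\zeta_1)\rho_1(\{\zeta_1\}),
\]
where the integral converges absolutely.

If $\zeta_1\in\Gamma_1$, the last term vanishes and $g=G_\mu(\zeta_1)$. If $\zeta_1$ is an endpoint with $\Gamma_1$ immediately to its left, then $Q_1'(\zeta_1)>0$ by Lemma \ref{lem:arc}, so $g\ge\sup G_\mu(\Gamma_1)$. At the other endpoint $Q_1'(\zeta_1)<0$, so $g\le\inf G_\mu(\Gamma_1)$. In each case $\zeta_1=w_1(g)$.

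For $j=2$ the argument is the same. When $q'\neq0$ it uses the polynomial $Q_2(t)/(x-t-\zeta_2)=-\frac{q'}s(qu+p)$, whose integral against $\rho_2$ is again $g$.

Next we check that $Z(g)=x$. If $g\neq0$, then
\[
\zeta_1+\zeta_2-x=\frac{s(qq'+pp')}{pq'}=-\frac1g .
\]
If $p=0$, then $qq'=1$, so $w_2(0)=\zeta_2=x-a+sp'q$ is finite and $0\in\D$. Moreover $\bar\mu=a+s\int uQ_1\,d\rho_1=a-sp'q$. Hence $Z(0)=\bar\mu+\zeta_2=x$. The case $q'=0$ is symmetric.

So $g$ is a solution, and $L_1^g,L_2^g$ are proportional to $pu-q$ and $q'u+p'$. The determinant of these two functions has modulus $1/s$. By \eqref{eq:E},
\[
E(g)=\int\log|pu-q|\,d\mu+\int\log|q'u+p'|\,d\nu_x+\log s .
\]
Exchanging $(p,q)$ with $(p',q')$ gives the same statements for $g'$. Adding the two identities and using \eqref{eq:mult},
\[
E(g)+E(g')=\int\log Q_1\,d\mu+\int\log Q_2\,d\nu_x+\log s^2=\Psi(\rho_1,\rho_2)=2V(x).\qedhere
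\]
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem \ref{th:eq}]
{\bf a)} Let $x$ be regular. By Proposition \ref{prop:rate}, $U_\sigma(x)$ is finite and $V(x)-U_\sigma(x)$ is the rate of $x$. So this difference is non-negative, and it vanishes if $x\in\supp\sigma$. By Lemma \ref{lem:upper} b) it also vanishes on the rest of $\Lambda$.

Let $x\notin\Lambda$. Lemmas \ref{lem:upper} a) and \ref{lem:E} give $V(x)\le U_\sigma(x)+I(x)$. For the reverse inequality we may assume $V(x)<\infty$. Take $g,g'$ from Lemma \ref{lem:lower}. By Lemma \ref{lem:E},
\[
V(x)-U_\sigma(x)=\frac12\int_{g_0}^g(Z-x)+\frac12\int_{g_0}^{g'}(Z-x).
\]
Both terms are non-negative by Lemma \ref{lem:Z} d), and at least one of $g,g'$ is spurious. So the sum is at least $I(x)$.

{\bf b)} The function $V$ is lower semicontinuous, never $-\infty$, and infinite outside a compact set. So it is bounded below. Since $U_\sigma=V$ on $\supp\sigma$, the measure $\sigma$ has finite logarithmic energy. If $\mathcal F(\pi)<\infty$, then $\pi$ has finite energy too, and a) gives
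\[
\mathcal F(\pi)-\mathcal F(\sigma)=2\int I\,d\pi-\iint\log|s-t|\,(\pi-\sigma)(ds)(\pi-\sigma)(dt).
\]
The first term is non-negative. The second, with its sign, is the logarithmic energy of a compactly supported signed measure of mass zero. It is positive unless $\pi=\sigma$ \cite[Lemma I.1.8]{ST}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
Part a) is Lemma \ref{lem:Z} d).

For regular $x$, part b) follows from Proposition \ref{prop:rate} and Theorem \ref{th:eq} a). A point that is not regular lies in $\supp\sigma$. There $\PP(\A_\delta(x))\to1$ and $I(x)=0$.

The lower bound in c) is immediate from b). The spectra of the $H_N$ lie in a fixed compact interval, so the upper bound follows from b) by a finite covering.
\end{proof}

\end{document}
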